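# First-order error bounds for nonlinear filtering based on deep BSDE prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds of order one in the time step are proved for the deep BSDE filter of Bågmark, Andersson and Larsson, without a Hörmander or ellipticity condition. The known bound has order one half and contains a residual that in general cannot decay faster. In the uniform norm, this residual is replaced by a mean. In mean square, and for heavy-tailed training distributions, it is replaced by the excess of the training loss over its infimum. Both bounds are two-sided. Under a smoothing condition, the expected total variation error of the normalized filter is shown to accumulate at most linearly in the number of observations. An explicit example shows that the order is optimal.

## 1. Introduction

Let a diffusion $S$ in $\mathbb R^d$ be observed at the times $t_k=k\Delta$, where $\Delta=T/K$:
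$$
S_t=S_0+\int_0^t\mu(S_s)\,\mathrm ds+\int_0^t\sigma(S_s)\,\mathrm dB_s,\qquad t\in[0,T],\tag{1.1}
$$
$$
O_k=h(S_{t_k})+V_k\in\mathbb R^{d'},\qquad k=1,\dots,K.\tag{1.2}
$$
The initial state $S_0$ has density $\pi_0$, and $S_0$, the Brownian motion $B$ and the noise variables $V_k$ are independent. The task is to compute the conditional density of $S_{t_k}$ given $O_{1:k}=(O_1,\dots,O_k)$, or its unnormalized version $p_k(t_k)$.

Bågmark, Andersson and Larsson [1] construct an approximation $\widehat p_k$ by solving each prediction step with the deep Backward Stochastic Differential Equation (BSDE) method, using $N$ steps of length $\tau=\Delta/N$. Under a parabolic Hörmander condition, their main result [1, Theorem 3.1] is
$$
\max_{1\le k\le K}\|p_k(t_k)-\widehat p_k\|_\infty\le C\Big(\tau^{1/2}+\sum_{k=0}^{K-1}\|E_k\|_\infty\Big).\tag{1.3}
$$
Here $E_k$ is the root mean square terminal residual for a fixed starting point and fixed observations.

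This bound has three limitations. The residual is in general at least of size $\tau^{1/2}$, however well the networks are trained. It is measured by a supremum, whereas training minimizes an average. Finally, the proof gives a constant that is exponential in $K$.

We obtain the following improvements.

1. In the norm of (1.3), we replace $\tau^{1/2}$ by $\tau$ and $E_k$ by a smaller mean residual, which can vanish. No Hörmander condition is needed (Theorem 3.1).
2. Our main result bounds the $L^2$ error by $\tau$ plus the square roots of the *excess training losses*. Thus minimizers of the objective in [1] converge with order one, and so do their gradient networks in the directions of the noise. We assume a bounded diffusion coefficient and a heavy-tailed training distribution, but no Hörmander condition. For degenerate multiplicative noise there is an additional exponentially small term (Theorem 3.2).
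3. For the normalized filter, which is the version implemented in [1], we prove under a smoothing condition that errors accumulate at most linearly in expected total variation (Theorem 3.3).
4. We show that order one is optimal, and that (1.3) cannot give more than order one half (Section 4).

### 1.1. Earlier work

*BSDE approaches.* The deep BSDE method is due to E, Han and Jentzen [5], and (1.3) rests on the a posteriori estimate of Han and Long [8]. Gobet and Labart [6] prove order one at the initial time for the backward Euler scheme, under ellipticity and with exact conditional expectations. That scheme does not in general minimize the deep BSDE objective. Park and Tu [13] show that the quadratic term in the Euler expansion biases one-step BSDE losses. The same term is the main obstacle here.

For linear equations, the stochastic integral in a discounted loss is a control variate [14, 16]. Theorem 3.1 and Corollary 3.1 combine this observation with the weak error argument of Talay and Tubaro [18]. Theorem 3.2 needs more, since the objective in [1] is not discounted and its controls see only the current state. Its proof uses weights modelled on variance-optimal hedging [17], and an integration by parts in the spirit of time reversal of diffusions [12].

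*Filtering approaches.* Order one is proved in [2] for a different method, the deep splitting filter, with exact minimization, bounded coefficients and a Hörmander condition. The two filters are compared numerically in [3]. Long-time bounds for approximate filters are usually derived from mixing or contraction properties; see [11] and the recent works [4, 7]. Theorem 3.3 uses instead a scale-invariant distance that does not increase on average under Bayes' formula. Rouchon [15] proved an analogous monotonicity for the fidelity of quantum filters.

### 1.2. Outline of the paper

Section 2 fixes the setting and recalls the method. Section 3 contains the error bounds. Section 4 examines their sharpness, and Section 5 lists open questions. Two lemmas on the Euler–Maruyama chain are proved in the Appendix.

## 2. The BSDE formulation of the filter

### 2.1. Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $A:A'=\operatorname{tr}(A^\top A')$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The centred Gaussian density with covariance $\nu I$ is $\mathcal N_\nu$. For $s\ge0$ and $\varphi\in C^4(\mathbb R^d)$, let
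$$
\|\varphi\|_{(s)}=\max_{|\alpha|\le4}\sup_x\,\langle x\rangle^s|\partial^\alpha\varphi(x)|.
$$
For a function $f(x,o_{1:k})$, the norm $\|f\|_\infty$ is the supremum over both arguments, and $\|f\|_1$ is the $L^1$ norm in $x$. We often omit the observations from the notation. The norm of $L^2(\Omega)$ is $\|\cdot\|$. Constants $C$, including those in $O(\cdot)$, do not depend on $\tau$, $x$, the observations or the trained functions.

### 2.2. The Feynman–Kac representation

Let $L(\cdot,x)$ be the density of $O_k$ given $S_{t_k}=x$. Set $a=\sigma\sigma^\top$ and
$$
b_i=-\mu_i+\sum_j\partial_ja_{ij},\qquad c=\tfrac12\operatorname{div}(b-\mu).
$$
This $b$ is the auxiliary drift of [1, Theorem 3.1]. The Fokker–Planck operator of (1.1) is
$$
A^*\varphi=\tfrac12a:\nabla^2\varphi+b\cdot\nabla\varphi+c\varphi.
$$
Two conditions are assumed throughout.

**(i) Coefficients.** The functions $\mu$, $\sigma$ and $b$ are smooth, and their derivatives of positive order are bounded. We put $\kappa=0$ if $\mu$ and $\sigma$ are bounded, and $\kappa=1$ otherwise.

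**(ii) Data.** We have $\|\pi_0\|_{(4\kappa)}<\infty$ and $\sup_o\|L(o,\cdot)\|_{(0)}<\infty$.

For bounded coefficients these conditions follow from those of [1]. For unbounded coefficients we add polynomial decay of $\pi_0$. Section 4 shows that some decay is necessary, also for (1.3). By (i), the function $c$ and all its derivatives are bounded.

We call the noise *regular* if $\sigma$ is constant, or if $\sigma$ is bounded and $a\ge\lambda I$ for some $\lambda>0$. This is assumed only where stated.

Let $W$ be a Brownian motion, let $\mathrm dX^x_t=b(X_t^x)\,\mathrm dt+\sigma(X_t^x)\,\mathrm dW_t$ with $X_0^x=x$, and define the semigroup
$$
P_t\varphi(x)=\mathbb E\Big[e^{\int_0^tc(X^x_u)\,\mathrm du}\varphi(X_t^x)\Big].
$$
By the Feynman–Kac formula, the unnormalized filter is given by $g_0=\pi_0$ and
$$
p_k(t)=P_{t-t_k}g_k,\qquad g_{k+1}=p_k(t_{k+1})\,L(o_{k+1},\cdot).\tag{2.1}
$$
In particular, $p_k(t_k)=g_k$.

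**Proposition 2.1.** *Let $s\ge0$ and $t\le\Delta$. Then $P_t\langle\cdot\rangle^{-s}\le C\langle\cdot\rangle^{-s}$ and $\|P_t\varphi\|_{(s)}\le C\|\varphi\|_{(s)}$. Consequently, $\|p_k(t)\|_{(4\kappa)}\le C$ on $[t_k,t_{k+1}]$, uniformly in the observations.*

*Proof.* Itô's formula and Gronwall's lemma give $\mathbb E\langle X_t^x\rangle^{-2s}\le C\langle x\rangle^{-2s}$. The derivatives of $x\mapsto X^x_t$ of positive order have all moments bounded uniformly in $x$ and $t\le\Delta$ [9, Chapter 4]. Hence $\partial^\alpha P_t\varphi(x)$ is a finite sum of terms $\mathbb E[\partial^\beta\varphi(X^x_t)\,\Xi]$ with $|\beta|\le|\alpha|$ and $\|\Xi\|\le C$. The Cauchy–Schwarz inequality gives the first two claims. The last follows from (ii) by induction. ∎

We also use the standard fact that $P_t$ maps the density of $S_0$ to that of $S_t$. Thus $g_k$ is the joint density of $(S_{t_k},O_{1:k})$.

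### 2.3. Optimization formulation

Put $\Phi_{t,\xi}(x)=x+tb(x)+\sigma(x)\xi$ and $\rho=1-\tau c$. Fix $r\in(0,1]$ so small that, for all $x$ and all $|t|,|\xi|\le r$,
$$
|\Phi_{t,\xi}(x)-x|\le\tfrac12\langle x\rangle,\qquad|\mathrm D\Phi_{t,\xi}(x)-I|\le\tfrac12,\qquad|tc(x)|\le\tfrac12.\tag{2.2}
$$
These maps $\Phi_{t,\xi}$ are diffeomorphisms of $\mathbb R^d$. We always assume $\tau\le\tau_0$, where $\tau_0\le r$ is sufficiently small and independent of $K$.

The Euler–Maruyama chain is
$$
\mathcal X_0\sim q,\qquad\mathcal X_{m+1}=\Phi_{\tau,\xi_m}(\mathcal X_m),\qquad\mathcal X^k_n=\mathcal X_{kN+n},
$$
where $\xi_m=W_{(m+1)\tau}-W_{m\tau}$, and $\mathcal X_0$, $W$ and $O$ are independent. The training density $q$ equals $\pi_0$ in [1] and is a free parameter in [3].

Given measurable functions $w$ and $v=(v_n)_{n<N}$ of $(x,o_{1:k})$, define
$$
\begin{aligned}
\mathcal Y_0&=w(\mathcal X^k_0,O_{1:k}),\qquad z_n=\sigma(\mathcal X^k_n)^\top v_n(\mathcal X^k_n,O_{1:k}),\\
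\mathcal Y_{n+1}&=\rho(\mathcal X^k_n)\mathcal Y_n+z_n\cdot\xi_{kN+n}.
\end{aligned}\tag{2.3}
$$
The method starts from $\widehat p_0=\pi_0$. For $k=0,\dots,K-1$, it trains a pair $(w_k,v_k)$ on the objective $J_k$ and then performs the update:
$$
J_k(w,v)=\big\|\mathcal Y_N-\widehat p_k(\mathcal X_N^k,O_{1:k})\big\|^2,\qquad\widehat p_{k+1}=w_k\,L(o_{k+1},\cdot).\tag{2.4}
$$
We do not assume that the trained pairs are smooth or optimal.

A pair is *admissible* if
$$
[w,v]_k^2:=\|\mathcal Y_0\|^2+\tau\sum_{n<N}\|z_n\|^2<\infty .
$$
Since $\|\mathcal Y_{n+1}\|^2=\|\rho(\mathcal X_n^k)\mathcal Y_n\|^2+\tau\|z_n\|^2$, we have
$$
C^{-1}\max_n\|\mathcal Y_n\|\le[w,v]_k\le C\|\mathcal Y_N\|.\tag{2.5}
$$
Hence the terminal values of admissible pairs form a closed subspace $\mathcal H_k$ of $L^2(\Omega)$. If the target is square integrable, then $J_k$ attains its minimum over admissible pairs, and we define the *excess loss*
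$$
\mathcal E_k=J_k(w_k,v_k)-\min J_k.
$$
For bounded $\sigma$, bounded continuous pairs are dense, so $\min J_k$ is also the infimum over the class used in [1].

Next, fix the starting point $\mathcal X_0^k=x$ and the observations, and write $\mathbb E^x$ for the corresponding expectation. The residual in (1.3) is
$$
E_k(x)=\big(\mathbb E^x|\mathcal Y_N-\widehat p_k(\mathcal X^k_N)|^2\big)^{1/2}.
$$
With $\xi\sim\mathcal N_\tau$, we introduce
$$
Q\varphi(x)=\frac{\mathbb E\,\varphi(\Phi_{\tau,\xi}(x))}{\rho(x)},\qquad\Gamma_{j,n}=\prod_{i=j}^{n-1}\rho(\mathcal X^k_i),\qquad R_k=w_k-Q^N\widehat p_k .
$$
Note that $C^{-1}\le\Gamma_{j,n}\le C$. If $\widehat p_k$ is bounded and $E_k(x)<\infty$, then $\Gamma_{0,n}^{-1}\mathcal Y_n$ is a square integrable martingale, by (2.3) and (2.5). Therefore
$$
R_k(x)=\mathbb E^x\big[\Gamma_{0,N}^{-1}\big(\mathcal Y_N-\widehat p_k(\mathcal X_N^k)\big)\big],\qquad|R_k|\le CE_k.\tag{2.6}
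$$
We call $R_k$ the *mean residual*. It can be estimated from the same samples as $E_k$.

## 3. Error analysis

We first collect three estimates for the Euler–Maruyama chain. We then treat the uniform norm, the training loss and the normalized filter. Throughout, $e_k=w_k-p_k(t_{k+1})$ and $e_{-1}=0$, so that
$$
|\widehat p_k-p_k(t_k)|\le C|e_{k-1}|.\tag{3.1}
$$

### 3.1. Auxiliary inequalities

Let $\mathcal X_m(x)$ be the chain started at $x$. Its derivatives satisfy linear recursions whose forcing is polynomial in lower derivatives. The Burkholder–Davis–Gundy and Gronwall inequalities give the standard bound
$$
\sup_x\max_{m\le KN}\mathbb E|\partial^\alpha\mathcal X_m(x)|^p\le C_p,\qquad1\le|\alpha|\le3,\quad 1\le p<\infty.\tag{3.2}
$$

**Lemma 3.1.** *Let $s=4\kappa$, or let $s\ge4\kappa$ be arbitrary if $\sigma$ is bounded. If $\|\psi\|_{(s)}\le1$, then*
$$
\psi(\Phi_{\tau,\xi}(x))=\rho(x)P_\tau\psi(x)+\nabla\psi(x)^\top\sigma(x)\xi+(\zeta+\zeta'+\zeta'')(x,\xi),
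$$
*where*
$$
\zeta(x,\xi)=\tfrac12(\sigma^\top\nabla^2\psi\,\sigma)(x):(\xi\xi^\top-\tau I),\tag{3.3}
$$
*the function $\zeta'$ is odd in $\xi$, and*
$$
|\zeta'|\le C\langle x\rangle^{4\kappa-s}(\tau|\xi|+|\xi|^3),\qquad|\zeta''|\le C\langle x\rangle^{4\kappa-s}(\tau^2+|\xi|^4)\langle\xi\rangle^s.
$$
*In particular, $|Q\psi-P_\tau\psi|\le C\tau^2\langle x\rangle^{4\kappa-s}$.*

*Proof.* Both $A^*\psi$ and $(A^*)^2\psi$ are bounded by $C\langle x\rangle^{4\kappa-s}$. Two applications of Dynkin's formula and Proposition 2.1 give
$$
\rho P_\tau\psi=\psi+\tau b\cdot\nabla\psi+\tfrac\tau2a:\nabla^2\psi+O(\tau^2\langle x\rangle^{4\kappa-s}).
$$
Set $\zeta'=\tau b^\top\nabla^2\psi\,\sigma\xi+\frac16\nabla^3\psi[\sigma\xi,\sigma\xi,\sigma\xi]$, and let the stated identity define $\zeta''$.

By (2.2), the derivatives of $(t,\xi)\mapsto\psi(\Phi_{t,\xi}(x))$ up to order four are bounded by $C\langle x\rangle^{4\kappa-s}$ on $|t|,|\xi|\le r$. Taylor's formula therefore gives the bound on $\zeta''$ for $|\xi|\le r$.

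For $|\xi|>r$, each term in the definition of $\zeta''$ satisfies the bound separately. For the term $\psi(\Phi_{\tau,\xi}(x))$ we use $|\psi|\le1$ if $s=4\kappa$, and $\langle\Phi_{\tau,\xi}(x)\rangle^{-1}\le C\langle\xi\rangle/\langle x\rangle$ if $\sigma$ is bounded.

The last claim follows because $\zeta$ and $\zeta'$ have mean zero under $\mathcal N_\tau$. ∎

The next estimates involve a condition on the training distribution.

**(iii) Training.** The coefficient $\sigma$ is bounded, $q$ is positive and $C^2$, and $\langle x\rangle^\kappa|\nabla\log q|+|\nabla^2\log q|$ is bounded.

Every multivariate Student density is an allowed choice of $q$. We put $\gamma=r^2/16$.

**Lemma 3.2.** *(a) Under (iii), for $m\le KN$ and measurable $f\ge0$,*
$$
C^{-1}\int fq\,\mathrm dx\le\mathbb Ef(\mathcal X_m)\le C\int fq\,\mathrm dx+Ce^{-2\gamma/\tau}\sup f.
$$
*The last term can be omitted if the noise is regular.*

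*(b) If the noise is regular, then $\|Qf\|_1\le(1+C\tau^2)\|f\|_1$, where $C$ depends only on the coefficients.*

The variables $\zeta(\mathcal X_m,\xi_m)$ are martingale differences of size $\tau$. Their sum is what keeps $E_k$ at size $\tau^{1/2}$. The following lemma says that they are nearly martingale differences in reversed time too.

**Lemma 3.3.** *Assume (iii), let $\|\psi\|_{(0)}\le1$, and define $\zeta$ by (3.3). Then*
$$
\big\|\mathbb E[\zeta(\mathcal X_m,\xi_m)\mid\mathcal X_{m+1}]\big\|\le C\tau^2,\qquad m<KN.
$$

Lemmas 3.2 and 3.3 are proved in the Appendix.

### 3.2. Convergence in the uniform norm

**Theorem 3.1.** *Assume (i) and (ii), and let the functions $w_k$ be bounded. Then*
$$
\max_{1\le k\le K}\|p_k(t_k)-\widehat p_k\|_\infty+\sum_{k=0}^{K-1}\|e_k\|_\infty\le C\Big(\tau+\sum_{k=0}^{K-1}\|R_k\|_\infty\Big).
$$
*Conversely, $\sum_k\|R_k\|_\infty\le C(\tau+\sum_k\|e_k\|_\infty)$.*

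**Remark 3.1.** If the right-hand side of (1.3) is finite, then the $w_k$ are bounded, by (2.6) and induction. Since $|R_k|\le CE_k$, the theorem implies (1.3) with $\tau$ in place of $\tau^{1/2}$.

*Proof of Theorem 3.1.* We have $\|Q^nf\|_\infty\le C\|f\|_\infty$ for $n\le N$, and
$$
Q^N-P_\Delta=\sum_{n=0}^{N-1}Q^n(Q-P_\tau)P_{(N-n-1)\tau}.\tag{3.4}
$$
Proposition 2.1 and Lemma 3.1 thus give $\|(Q^N-P_\Delta)g_k\|_\infty\le C\tau$. Moreover,
$$
e_k-R_k=Q^N(\widehat p_k-g_k)+(Q^N-P_\Delta)g_k.
$$
By (3.1), it follows that $\|e_k-R_k\|_\infty\le C(\tau+\|e_{k-1}\|_\infty)$. Induction proves the first bound, and summation proves the second. ∎

**Corollary 3.1.** *Suppose that each $w_k$ minimizes the discounted objective*
$$
\widetilde J_k(w,v)=\big\|\Gamma_{0,N}^{-1}\big(\mathcal Y_N-\widehat p_k(\mathcal X_N^k,O_{1:k})\big)\big\|^2
$$
*for some admissible $v$. Then $w_k=Q^N\widehat p_k$ almost everywhere for the training law. With this version of $w_k$,*
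$$
\max_k\|p_k(t_k)-\widehat p_k\|_\infty\le C\tau .
$$
*If $c$ is constant, the same holds for $J_k$.*

*Proof.* By (2.6), the random variable in $\widetilde J_k$ has conditional mean $w-Q^N\widehat p_k$ given $(\mathcal X_0^k,O_{1:k})$. Its centred part does not depend on $w$. Hence minimization gives $R_k=0$, and Theorem 3.1 applies. If $c$ is constant, then $\widetilde J_k$ is a constant multiple of $J_k$. ∎

### 3.3. Convergence in terms of the training loss

We return to the original objective $J_k$ with general $c$. The minimizations over $w$ and $v$ no longer separate, so the residual of size $\tau^{1/2}$ could bias $w$. We show that the bias is $O(\tau)$.

Put $u^k_n=p_k(t_{k+1}-n\tau)$ and
$$
\operatorname{dist}_k(w,v)=\big[w-u^k_0,\ (v_n-\nabla u^k_{n+1})_{n<N}\big]_k,\qquad\|f\|_q^2=\mathbb E\int|f(x,O)|^2q(x)\,\mathrm dx.
$$
Let $\eta=0$ if the noise is regular, and $\eta=e^{-\gamma/\tau}\max_k\|w_k\|_\infty$ otherwise.

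**Theorem 3.2.** *Assume (i)–(iii), and let the pairs $(w_k,v_k)$ be admissible with finite losses. Then*
$$
\max_{1\le k\le K}\|p_k(t_k)-\widehat p_k\|_q+\sum_{k=0}^{K-1}\operatorname{dist}_k(w_k,v_k)\le C\Big(\tau+\eta+\sum_{k=0}^{K-1}\mathcal E_k^{1/2}\Big).\tag{3.5}
$$
*Conversely, $\sum_k\mathcal E_k^{1/2}\le C(\tau+\eta+\sum_k\operatorname{dist}_k(w_k,v_k))$.*

*If each $(w_k,v_k)$ minimizes $J_k$ over a class $\mathbf{NN}_k$ of admissible pairs, then (3.5) also holds with $\inf_{\mathbf{NN}_k}\operatorname{dist}_k$ in place of $\mathcal E_k^{1/2}$.*

**Remark 3.2.** For exact minimizers and regular noise, the right-hand side of (3.5) is $C\tau$. For other noise, $\eta$ can be removed by clipping $w_k$ to $[0,\Lambda]$ before the update, with any fixed $\Lambda\ge\max_k\|p_k(t_{k+1})\|_\infty$. Clipping makes the prediction error bounded and does not increase it. Step 4 below then holds with $\eta=0$ and with $C$ depending on $\Lambda$.

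*Proof of Theorem 3.2.* Fix $k$. Within this proof we write $\mathcal X_n$, $\xi_n$, $u_n$ for $\mathcal X^k_n$, $\xi_{kN+n}$, $u^k_n$, and we set $\rho_n=\rho(\mathcal X_n)$. Let $\mathbb E_n$ denote conditional expectation given $(O,\mathcal X_0,\xi_0,\dots,\xi_{n-1})$. Let $\Pi$ be the orthogonal projection onto $\mathcal H_k$.

Let $\mathcal Y^\circ$ be the process (2.3) for the admissible pair $(u_0,(\nabla u_{n+1})_n)$, and put $G=g_k(\mathcal X_N)$. Steps 1–3 prove that
$$
\|\Pi(G-\mathcal Y_N^\circ)\|\le C\tau.\tag{3.6}
$$

*Step 1: the leading part of the residual.* Apply Lemma 3.1 with $s=4\kappa$ and $\psi=u_{n+1}$, and denote the three resulting terms at $(\mathcal X_n,\xi_n)$ by $\zeta_n,\zeta_n',\zeta_n''$. Since $P_\tau u_{n+1}=u_n$,
$$
u_{n+1}(\mathcal X_{n+1})-\mathcal Y^\circ_{n+1}=\rho_n\big(u_n(\mathcal X_n)-\mathcal Y_n^\circ\big)+\zeta_n+\zeta_n'+\zeta_n''.
$$
Define $U_0=0$ and $U_{n+1}=\rho_nU_n+\zeta_n$. Then
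$$
G-\mathcal Y_N^\circ-U_N=\Gamma_{0,N}\sum_{n<N}\Gamma_{0,n+1}^{-1}(\zeta_n'+\zeta_n'').
$$
The terms $\Gamma_{0,n+1}^{-1}\zeta_n'$ are martingale differences of norm $O(\tau^{3/2})$, and $\|\zeta''_n\|\le C\tau^2$. Hence
$$
\|G-\mathcal Y_N^\circ-U_N\|\le C\tau.\tag{3.7}
$$

*Step 2: conditioning on the current state.* We have $U_n=\sum_{j<n}\Gamma_{j+1,n}\zeta_j$. Both $\mathcal X_n$ and $\Gamma_{j+1,n}$ are functions of $\mathcal X_{j+1}$ and the increments $\xi_i$ with $i>j$. These increments are independent of $(O,\mathcal X_j,\xi_j)$. Conditioning first on them, on $\mathcal X_{j+1}$ and on $O$, we obtain
$$
\big\|\mathbb E[U_n\mid\mathcal X_n,O]\big\|\le C\sum_{j<n}\big\|\mathbb E[\zeta_j\mid\mathcal X_{j+1},O]\big\|\le C\tau.\tag{3.8}
$$
The last inequality is Lemma 3.3, applied for each fixed value of $O$.

*Step 3: approximate orthogonality.* Define
$$
\alpha_N=1,\qquad\alpha_n(x)=\rho(x)^2\,\mathbb E\,\alpha_{n+1}(\Phi_{\tau,\xi}(x)).
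$$
Thus $\alpha_n(x)$ is the expectation of a product of $N-n$ factors $\rho^2$ along the chain started at $x$. Every derivative of $\rho$ is $O(\tau)$, so (3.2) shows that $\alpha_n$, $\nabla\alpha_n$ and $\nabla^2\alpha_n$ are uniformly bounded.

Since $\sigma$ is bounded, $\bar\alpha_n:=\alpha_{n+1}(\mathcal X_{n+1})$ has bounded first and second derivatives with respect to $\xi_n$. We expand it at $\xi_n=0$ and use $\mathbb E_n\xi_n=0$, $\mathbb E_n\zeta_n=0$ and $\mathbb E_n[\zeta_n\xi_n]=0$. This gives
$$
|\mathbb E_n[\bar\alpha_n\xi_n]|\le C\tau,\qquad|\mathbb E_n[\bar\alpha_n\zeta_n]|+|\mathbb E_n[\bar\alpha_n\zeta_n\xi_n]|\le C\tau^2.\tag{3.9}
$$

Let $(w,v)$ be any admissible pair, with processes $\mathcal Y$ and $z$. Put $\Theta_n=\mathbb E[\alpha_n(\mathcal X_n)U_n\mathcal Y_n]$, so that $\Theta_0=0$ and $\Theta_N=\mathbb E[U_N\mathcal Y_N]$. The recursions for $\alpha$, $U$ and $\mathcal Y$ give
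$$
\Theta_{n+1}-\Theta_n=\mathbb E\big[\bar\alpha_n\zeta_n(\rho_n\mathcal Y_n+z_n\cdot\xi_n)\big]+\mathbb E\big[U_n\,\rho_nz_n\cdot\mathbb E_n[\bar\alpha_n\xi_n]\big]=\mathrm I+\mathrm{II}.
$$
By (3.9), $|\mathrm I|\le C\tau^2(\|\mathcal Y_n\|+\|z_n\|)$. In $\mathrm{II}$, the factor multiplying $U_n$ is a function of $(\mathcal X_n,O)$. We may therefore replace $U_n$ by $\mathbb E[U_n\mid\mathcal X_n,O]$, and (3.8) and (3.9) give $|\mathrm{II}|\le C\tau^2\|z_n\|$.

Summing over $n$ and using (2.5), we find
$$
|\mathbb E[U_N\mathcal Y_N]|\le C\tau\,[w,v]_k\le C\tau\|\mathcal Y_N\|.
$$
Thus $\|\Pi U_N\|\le C\tau$. Together with (3.7), this proves (3.6).

*Step 4: recursion over the observations.* Put $\widehat G=\widehat p_k(\mathcal X_N)$ and $\delta_k=\operatorname{dist}_k(w_k,v_k)$, with $\delta_{-1}=0$. We apply Lemma 3.2(a) conditionally on $O$. Its lower bound gives $\|e_{k-1}\|_q\le C\delta_{k-1}$. Its upper bound and (3.1) then give
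$$
\|\widehat G-G\|\le C(\delta_{k-1}+\eta+\tau).
$$
For every admissible pair, Pythagoras' theorem gives $J_k(w,v)-\min J_k=\|\mathcal Y_N-\Pi\widehat G\|^2$. Also,
$$
\mathcal Y_N-\mathcal Y_N^\circ=(\mathcal Y_N-\Pi\widehat G)+\Pi(\widehat G-G)+\Pi(G-\mathcal Y_N^\circ).
$$
Using (3.6), we conclude that
$$
\Big|\,\|\mathcal Y_N-\mathcal Y_N^\circ\|-\big(J_k(w,v)-\min J_k\big)^{1/2}\Big|\le C(\delta_{k-1}+\eta+\tau).\tag{3.10}
$$
By linearity and (2.5), $\|\mathcal Y_N-\mathcal Y^\circ_N\|$ is comparable to $\operatorname{dist}_k(w,v)$. For the trained pair, (3.10) therefore yields
$$
\delta_k\le C(\mathcal E_k^{1/2}+\delta_{k-1}+\eta+\tau),\qquad\mathcal E_k^{1/2}\le C(\delta_k+\delta_{k-1}+\eta+\tau).
$$
Since $\|p_k(t_k)-\widehat p_k\|_q\le C\delta_{k-1}$, induction proves (3.5). Summation proves the converse.

Finally, suppose that $(w_k,v_k)$ minimizes $J_k$ over $\mathbf{NN}_k$. Applying (3.10) to each competitor gives
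$$
\mathcal E_k^{1/2}\le C\Big(\inf_{\mathbf{NN}_k}\operatorname{dist}_k+\delta_{k-1}+\eta+\tau\Big),
$$
and the same induction proves the last claim. ∎

### 3.4. The normalized filter

We now fix $\Delta$ and allow $K$ to be arbitrary. Let $\varrho_k=g_k/\|g_k\|_1$ be the filtering density. The normalized method takes $\widehat\varrho_0=\pi_0$ and
$$
\widehat\varrho_{k+1}=\frac{w_kL(o_{k+1},\cdot)}{\|w_kL(o_{k+1},\cdot)\|_1},
$$
and trains $w_k$ with the target $\widehat\varrho_k$. Accordingly, $R_k=w_k-Q^N\widehat\varrho_k$ in this subsection. We assume that $w_k\ge0$ and that the denominators are almost surely positive and finite.

**(iv) Smoothing.** The noise is regular and $\|\pi_0\|_{(d+5)}<\infty$. The process $S$ has a transition density $\theta(y,\cdot)$ over time $\Delta$, and for some $\ell,\ell_0\ge0$,
$$
\max_{|\alpha|\le4}|\partial_x^\alpha L(o,x)|\le C\langle x\rangle^{\ell_0}\langle o\rangle^{-d'-1},\qquad\|\theta(y,\cdot)\|_{(d+5+\ell_0)}\le C\langle y\rangle^\ell.
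$$

The first bound holds for nondegenerate Gaussian observation noise if $h$ has bounded derivatives of orders one to four. The second is a classical estimate when (i) holds and $a\ge\lambda I$; see [10, Section 3].

**Theorem 3.3.** *Assume (i), (ii) and (iv), and put $M_k=\max_{j<k}\mathbb E\langle S_{t_j}\rangle^\ell$. There is a constant $C$, independent of $k$ and $K$, such that*
$$
\mathbb E\|\varrho_k-\widehat\varrho_k\|_1\le CM_k\,k\tau+4\sum_{j=0}^{k-1}\mathbb E\|R_j\|_1,\qquad k=1,\dots,K.
$$
*The expectations are taken under the true law of the observations.*

**Remark 3.3.** No mixing condition is assumed. If $x\cdot\mu(x)\le C-\lambda|x|^2$ with $\lambda>0$, and $\pi_0$ has all moments, then Itô's formula shows that $\sup_kM_k<\infty$.

*Proof of Theorem 3.3.* Let $s=d+5$. By Lemma 3.2(b), $\|Q^nf\|_1\le(1+C\tau)\|f\|_1$ for $n\le N$. Since $\langle x\rangle^{4\kappa-s}$ is integrable, (3.4), Proposition 2.1 and Lemma 3.1 give
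$$
\|(Q^N-P_\Delta)\varphi\|_1\le C\tau\|\varphi\|_{(s)}.\tag{3.11}
$$
For $j\ge1$ we have $g_j(x)=L(o_j,x)\int g_{j-1}(y)\theta(y,x)\,\mathrm dy$, and $\|g_j\|_1$ is the density of $O_{1:j}$. Condition (iv) therefore gives
$$
\mathbb E\|\varrho_j\|_{(s)}\le\int\|g_j(\cdot,o_{1:j})\|_{(s)}\,\mathrm do_{1:j}\le C\,\mathbb E\langle S_{t_{j-1}}\rangle^\ell.\tag{3.12}
$$

Define $\beta_j=\inf_{\lambda\ge0}\|\varrho_j-\lambda\widehat\varrho_j\|_1$. Taking $\lambda=0$ shows that $\beta_j\le1$. Since $|1-\lambda|\le\|\varrho_j-\lambda\widehat\varrho_j\|_1$, the infimum is attained at some $\lambda\le2$, and
$$
\|\varrho_j-\widehat\varrho_j\|_1\le2\beta_j.\tag{3.13}
$$
Fix $o_{1:j}$ and this $\lambda$. We have
$$
P_\Delta\varrho_j-\lambda w_j=(P_\Delta-Q^N)\varrho_j+Q^N(\varrho_j-\lambda\widehat\varrho_j)-\lambda R_j .
$$
By (3.11) and $\beta_j\le1$, it follows that
$$
\|P_\Delta\varrho_j-\lambda w_j\|_1\le\beta_j+C\tau(1+\|\varrho_j\|_{(s)})+2\|R_j\|_1.
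$$

The conditional density of $O_{j+1}$ is $Z(o)=\|L(o,\cdot)P_\Delta\varrho_j\|_1$. When $o_{j+1}=o$, we have $Z(o)\varrho_{j+1}=L(o,\cdot)P_\Delta\varrho_j$, while $\widehat\varrho_{j+1}$ is a positive multiple of $L(o,\cdot)w_j$. Hence
$$
Z(o)\,\beta_{j+1}\le\|L(o,\cdot)(P_\Delta\varrho_j-\lambda w_j)\|_1.
$$
Integrating in $o$ and using $\int L(o,x)\,\mathrm do=1$, we get
$$
\mathbb E[\beta_{j+1}\mid O_{1:j}]\le\beta_j+C\tau(1+\|\varrho_j\|_{(s)})+2\|R_j\|_1.
$$
We take expectations and sum over $j<k$. Since $\beta_0=0$, the claim follows from (3.12) and (3.13). ∎

## 4. Examples

All examples use the Ornstein–Uhlenbeck model of [1], with $d=d'=1$, $\mu(x)=-x$ and $\sigma=1$. Unless stated otherwise, $\pi_0=\mathcal N_1$ and $L(o,x)=\mathcal N_1(o-x)$. Here $b(x)=x$ and $c=1$. The variable $\mathcal X_N(x)$ is Gaussian with mean $m_\tau x$ and variance $(m_\tau^2-1)/(2+\tau)$, where
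$$
m_\tau=(1+\tau)^N=e^\Delta\big(1-\tfrac12\Delta\tau+O(\tau^2)\big).
$$

### 4.1. Sharpness of the rates

*Order one is optimal.* By Corollary 3.1, the exact minimizer of $J_0$ has
$$
w_0=Q^N\pi_0=(1-\tau^2)^{-N}\mathcal N_{\nu_\tau},\qquad\nu_\tau=\frac{1+(1+\tau)m_\tau^{-2}}{2+\tau}.
$$
The exact prediction is $\mathcal N_{\nu_0}$ with $\nu_0=(1+e^{-2\Delta})/2$, and
$$
\nu_\tau-\nu_0=-\tfrac14\big(1-(1+2\Delta)e^{-2\Delta}\big)\tau+O(\tau^2).
$$
The coefficient of $\tau$ is nonzero. Thus $e_0/\tau$ converges pointwise to $\mathcal N_{\nu_0}$ times a nonzero quadratic polynomial. By Fatou's lemma, the errors in Theorems 3.1 and 3.2 are at least $\tau/C$, although $R_0=0$ and $\mathcal E_0=0$.

The densities $\widehat\varrho_1$ and $\varrho_1$ are Gaussian with variances $\nu_\tau/(1+\nu_\tau)$ and $\nu_0/(1+\nu_0)$. Comparing the moduli of their Fourier transforms at frequency one gives $\|\varrho_1-\widehat\varrho_1\|_1\ge\tau/C$. The order in Theorem 3.3 is therefore optimal too.

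*The residual in (1.3) is at least of size $\tau^{1/2}$.* Fix $x$ and any pair with $E_0(x)<\infty$. The variables $\xi_n^2-\tau$ are mutually orthogonal, with squared norm $2\tau^2$. They are orthogonal to $\mathcal Y_N$, because $\rho$ is constant. Gaussian integration by parts gives
$$
\mathbb E^x[(\xi_n^2-\tau)\pi_0(\mathcal X_N)]=\tau^2(1+\tau)^{2(N-n-1)}\,\mathbb E^x\pi_0''(\mathcal X_N).
$$
Bessel's inequality now yields
$$
E_0(x)^2\ge\tfrac12\Delta\tau\,\big(\mathbb E^x\pi_0''(\mathcal X_N)\big)^2.
$$
The last factor is bounded away from zero near $x=0$, uniformly in $\tau$. Hence $\|E_0\|_\infty\ge\tau^{1/2}/C$ for every choice of networks, and $\min J_0\ge\tau/C$ under (iii).

### 4.2. The role of the tail conditions

*Decay of $\pi_0$.* Let $K=1$, $N_j=2^{2^j}$, and
$$
\pi_0=\sum_{j\ge1}2^{-j}\mathcal N_1(\cdot-N_j^2).
$$
All derivatives of $\pi_0$ are bounded. Take $w_0=Q^N\pi_0$, so that $R_0=0$.

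For $N=N_j$ and $x=e^{-\Delta}N^2$ we have $P_\Delta\pi_0(x)\ge2^{-j}/C$. For large $j$, the point $m_\tau x$ lies at distance at least $N/C$ from every centre $N_i^2$, so $w_0(x)\le Ce^{-N^2/C}$. Choosing $o_1=x$, we see that the uniform error is at least $1/(C\log N)$ along this sequence.

With $v_n(x)=(Q^{N-n-1}\pi_0)'((1+\tau)x)$, the terminal residual is a sum of $N$ martingale differences of norm $O(\tau)$. Thus $\|E_0\|_\infty\le C\tau^{1/2}$. For unbounded drifts, both Theorem 3.1 and (1.3) therefore require some decay of $\pi_0$.

*Tails of $q$.* Let $K=2$, $q=\pi_0=\mathcal N_1$ and $L(o,x)=\mathcal N_1(o)$. For $y\ge1$, take $w_0=Q^N\pi_0+\mathbf 1_{[y,y+1]}$, and choose $v_0$ and $(w_1,v_1)$ optimally. The decomposition in the proof of Corollary 3.1 gives $\mathcal E_0\le e^{-y^2/2}$ and $\mathcal E_1=0$.

As $\tau\to0$, the error $\widehat p_2-p_2(t_2)$ converges pointwise to $\mathcal N_1(o_1)\mathcal N_1(o_2)P_\Delta\mathbf 1_{[y,y+1]}$. The last factor is bounded below on $e^{-\Delta}[y-1,y]$, uniformly in $y$. Hence
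$$
\liminf_{\tau\to0}\|p_2(t_2)-\widehat p_2\|_q^2\ge C^{-1}\exp(-e^{-2\Delta}y^2/2).
$$
Letting $y\to\infty$ shows that (3.5) fails. Heavy tails of the training distribution thus cannot be dropped from Theorem 3.2.

## 5. Conclusion and outlook

The deep BSDE filter is a first-order method, although its terminal residual in general decays only with order one half. The leading part of that residual is almost orthogonal to everything the networks can produce, so it raises the loss while moving the minimizer by only $O(\tau)$. The error is therefore governed by the excess loss. The analysis also suggests two inexpensive changes in practice: training from a heavy-tailed distribution, and discounting the terminal residual.

Several questions remain. For minimizers of the undiscounted objective with nonconstant $c$, we have proved order one in mean square, but not in the uniform norm. We have not tracked the dependence of the constants on the dimension, nor estimated the excess loss reached by stochastic gradient descent. The logarithmic filter of [3] has a quadratic driver and is not covered.

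## Appendix A. Estimates for the Euler–Maruyama chain

In both proofs $\sigma$ is bounded. We use the Gaussian tail bound
$$
\mathbb P\Big(\max_{m<KN}|\xi_m|>r\Big)\le\frac T\tau\,2^{d/2}e^{-r^2/(4\tau)}\le Ce^{-2\gamma/\tau}.\tag{A.1}
$$

### A.1. Proof of Lemma 3.2

For $\omega\in\{q,1/\rho\}$, consider the measure
$$
f\mapsto\int\omega(x)\,\mathbb Ef(\Phi_{\tau,\xi}(x))\,\mathrm dx.
$$
Let $\mathcal T\omega$ be the density of its part with $|\xi|\le r$. For regular noise, let $\mathcal T'\omega$ be the density of the remaining part.

*Small increments.* Fix $y$ and put $y'=\Phi_{\tau,0}^{-1}(y)$. For $|t|,|\xi|\le r$, let $x=x(t,\xi)$ solve $\Phi_{t,\xi}(x)=\Phi_{t,0}(y')$, and set $j(t,\xi)=1/\det\mathrm D\Phi_{t,\xi}(x)$. By (2.2),
$$
|x-y'|\le2\|\sigma\|_\infty|\xi|.\tag{A.2}
$$
Implicit differentiation gives
$$
\partial_tx=-(\mathrm D\Phi_{t,\xi}(x))^{-1}(b(x)-b(y')),\qquad\partial_\xi x=-(\mathrm D\Phi_{t,\xi}(x))^{-1}\sigma(x).
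$$
The difference $b(x)-b(y')$ is bounded by (A.2). Hence $j$, and all derivatives of $x$ and $j$ in $(t,\xi)$, are bounded uniformly in $y$. A change of variables gives
$$
\mathcal T\omega(y)=\mathbb E\big[\mathbf 1_{|\xi|\le r}\,\omega(x(\tau,\xi))\,j(\tau,\xi)\big].\tag{A.3}
$$

Under (iii), the function $q(x(t,\xi))j(t,\xi)/q(y')$ equals one at the origin and has uniformly bounded derivatives up to order two. Its term linear in $\xi$ has zero mean on $\{|\xi|\le r\}$. Thus $\mathcal Tq(y)=q(y')(1+O(\tau))$. Since $y-y'=\tau b(y')$ and $|b|\le C\langle\cdot\rangle^\kappa$, condition (iii) and (2.2) give $q(y')=q(y)(1+O(\tau))$. Therefore
$$
\mathcal Tq=(1+O(\tau))\,q.\tag{A.4}
$$

For $\omega=1/\rho$, we expand $F(t,\xi)=j(t,\xi)/(1-tc(x(t,\xi)))$ to third order. Terms odd in $\xi$ have zero mean, and the truncation changes the Gaussian moments by $O(\tau^2)$. Thus
$$
\mathcal T(1/\rho)(y)=1+\tau\Big(\partial_tF+\tfrac12\sum_i\partial^2_{\xi_i}F\Big)(0,0)+O(\tau^2).
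$$
Since $x(t,0)=y'$, we have $\partial_tF(0,0)=(c-\operatorname{div}b)(y')$. For $f\in C_c^\infty$ we also have
$$
\int f(y')j(0,\xi)\,\mathrm dy'=\int f(x+\sigma(x)\xi)\,\mathrm dx.
$$
Differentiating twice at $\xi=0$ and integrating by parts yields
$$
\sum_i\partial_{\xi_i}^2F(0,0)=\sum_{i,l}\partial_i\partial_la_{il}(y')=\operatorname{div}(b+\mu)(y').
$$
The coefficient of $\tau$ is therefore $c-\operatorname{div}b+\frac12\operatorname{div}(b+\mu)=0$, and
$$
\mathcal T(1/\rho)=1+O(\tau^2).\tag{A.5}
$$

*Large increments.* Let the noise be regular. Inequality (A.2) holds whenever $\Phi_{\tau,\xi}(x)=y$, for any $\xi$. It implies $\omega(x)\le C\omega(y)e^{C|\xi|}$. For $|\xi|>r$ we therefore have
$$
\omega(x)\mathcal N_\tau(\xi)\le C\tau^2\omega(y)e^{-|\xi|}.
$$
If $\sigma$ is constant, then $\Phi_{\tau,\xi}$ is a diffeomorphism for every $\xi$, and $\mathcal T'\omega$ is given by (A.3) with $|\xi|>r$ and $j\le C$. If $a\ge\lambda I$, then
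$$
\mathcal T'\omega(y)=\int\mathbf 1_{|\xi|>r}\frac{\omega(x)\mathcal N_\tau(\xi)}{|\det\sigma(x)|}\,\mathrm dx,\qquad\xi=\sigma(x)^{-1}(y-x-\tau b(x)),
$$
and $\int e^{-|\xi|}\,\mathrm dx\le C$ by (A.2). In both cases,
$$
\mathcal T'\omega\le C\tau^2\omega.\tag{A.6}
$$

Iterating (A.4), the law of $\mathcal X_m$ restricted to $\{\max_{i<m}|\xi_i|\le r\}$ has a density between $C^{-1}q$ and $Cq$. With (A.1), this proves (a) in general. For regular noise we iterate (A.4) and (A.6) together, which removes the last term. Part (b) follows from (A.5) and (A.6), since
$$
\|Qf\|_1\le\int|f|\,(\mathcal T+\mathcal T')(1/\rho)\,\mathrm dy.\qquad∎
$$

### A.2. Proof of Lemma 3.3

Put $H=\sigma^\top\nabla^2\psi\,\sigma$, so that $\zeta=\frac12\tau^2H:\nabla^2\mathcal N_\tau/\mathcal N_\tau$. Choose a smooth function $0\le\chi\le1$ that equals one on $\{|\xi|\le r/2\}$ and is supported in $\{|\xi|<r\}$. Let $\Omega_m=\{\max_{i<m}|\xi_i|\le r\}$ and
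$$
\widetilde\zeta=\tfrac12\tau^2\,\mathbf 1_{\Omega_m}\,H(\mathcal X_m):\frac{\nabla^2(\chi\mathcal N_\tau)}{\mathcal N_\tau}(\xi_m).
$$
On $\Omega_m$, the difference $\zeta(\mathcal X_m,\xi_m)-\widetilde\zeta$ is bounded by $C|\xi_m|^2\mathbf 1_{|\xi_m|\ge r/2}\le C|\xi_m|^4$. Off $\Omega_m$ we use (A.1) and independence. This gives
$$
\|\zeta(\mathcal X_m,\xi_m)-\widetilde\zeta\|\le C\tau^2.\tag{A.7}
$$

Let $f\in C_c^\infty(\mathbb R^d)$. Two integrations by parts in $\xi_m$ give
$$
\mathbb E[f(\mathcal X_{m+1})\widetilde\zeta]=\tfrac12\tau^2\,\mathbb E\big[\mathbf 1_{\Omega_m}\chi(\xi_m)\,\Psi(\mathcal X_m):\nabla^2f(\mathcal X_{m+1})\big],\tag{A.8}
$$
where $\Psi=a\nabla^2\psi\,a$ is bounded together with its first two derivatives.

We remove the derivatives from $f$ by integrating by parts in the initial point, which requires no nondegeneracy of the noise. Fix increments in $\Omega_{m+1}$. Then $x\mapsto\mathcal X_{m+1}(x)$ is a diffeomorphism, with Jacobian matrix $\mathcal J$, and $f\circ\mathcal X_{m+1}$ has compact support. For every $C^1$ function $\phi$, the chain rule gives
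$$
\int(\partial_if)(\mathcal X_{m+1}(x))\,\phi\,q\,\mathrm dx=\int f(\mathcal X_{m+1}(x))\,(\mathcal I_i\phi)\,q\,\mathrm dx,\qquad\mathcal I_i\phi=-\frac1q\sum_l\partial_l\big(q\,(\mathcal J^{-1})_{li}\,\phi\big).
$$
Applying this twice, we see that (A.8) equals $\frac12\tau^2\,\mathbb E[f(\mathcal X_{m+1})\,\Xi]$, where
$$
\Xi=\mathbf 1_{\Omega_m}\chi(\xi_m)\sum_{i,l}\mathcal I_i\mathcal I_l\big(\Psi_{il}\circ\mathcal X_m\big)(\mathcal X_0).
$$

By (iii), the ratios $\partial^\alpha q/q$ with $|\alpha|\le2$ are bounded. By Cramer's rule, $|\Xi|$ is therefore at most $\mathbf 1_{\Omega_{m+1}}$ times a fixed polynomial in $(\det\mathcal J)^{-1}$ and in the norms of the derivatives of $\mathcal X_m$ and $\mathcal X_{m+1}$ of orders one to three. These derivatives are controlled by (3.2).

For the determinant, Taylor's formula and the symmetry of $\xi$ give
$$
\sup_x\mathbb E\big[\mathbf 1_{|\xi|\le r}(\det\mathrm D\Phi_{\tau,\xi}(x))^{-p}\big]\le1+C_p\tau,\qquad 1\le p<\infty.
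$$
Since $\det\mathcal J=\prod_{i\le m}\det\mathrm D\Phi_{\tau,\xi_i}(\mathcal X_i)$, successive conditioning yields $\mathbb E[\mathbf 1_{\Omega_{m+1}}(\det\mathcal J)^{-p}]\le e^{C_pT}$. Hölder's inequality now gives $\|\Xi\|\le C$, and so
$$
|\mathbb E[f(\mathcal X_{m+1})\widetilde\zeta]|\le C\tau^2\|f(\mathcal X_{m+1})\|.
$$
Since $C_c^\infty$ is dense in $L^2$ of the law of $\mathcal X_{m+1}$, we obtain $\|\mathbb E[\widetilde\zeta\mid\mathcal X_{m+1}]\|\le C\tau^2$. Together with (A.7), this proves the lemma. ∎
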